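# To Grow or to Hold: A Critical Batch Size for Federated Learning With Scale-Invariant Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dynamic batch sizes assisted federated learning (DBFL) fixes the learning rate $\gamma$, takes $H\ge2$ local steps per round, and enlarges the batch geometrically. We ask what this does when the loss ignores the scale of the weights, as with normalization layers, so that the effective learning rate is $\eta=\gamma/\|w\|^2$. On one machine, $\eta$ can only fall. We consider smooth scale-invariant losses, with bounded sample gradients on the unit sphere, held by $K$ devices that share no stationary point. We prove that batch growth forces $\limsup\eta\ge1/L$ almost surely, where $L$ is the smoothness constant, however small $\gamma$ is. This threshold is optimal. For generic losses in dimension at least four, the gradient then fails to vanish unless the weights collapse to zero. Small batches behave in the opposite way. The transition occurs at the batch size $\sigma^2/(K(H-1)\zeta^2)$, where $\sigma^2$ and $\zeta^2$ are the gradient noise and the heterogeneity at a stationary point. If the batch stays below this value at every stationary point, then with a small constant learning rate the gradient tends to zero with high probability, with no error floor. Finally, one rescaling at the server makes the gradient vanish for every learning rate and batch schedule.**

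***Index Terms*— Federated learning, dynamic batch sizes, scale invariance, effective learning rate.**

## I. Introduction

Federated learning (FL) over edge devices saves communication by doing more work between aggregations. One can take several local steps [2], or enlarge the batch in place of decaying the learning rate [3], [4]. The DBFL algorithm of Shi *et al.* [1] does both. Its guarantee for globally smooth losses has an error floor proportional to $\gamma^2$. This suggests that a small learning rate controls the drift between devices, while batch growth removes the noise.

The networks on which DBFL was tested contain batch normalization [5]. Their output does not change when the weights feeding a normalization layer are rescaled. Such losses are not globally smooth, and the step size that matters is $\eta=\gamma/\|w\|^2$. On one machine this is harmless. Each gradient step lengthens $w$, so $\eta$ decreases by itself, and Arora, Li and Lyu [6] deduce convergence for every $\gamma$.

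DBFL changes this balance in two ways. Averaging different local models shortens the weights, and batch growth removes the noise that lengthens them. We therefore ask: *where does the effective learning rate of DBFL go, and does training still converge?*

We answer for smooth scale-invariant losses with bounded sample gradients, when no model is stationary for all devices at once. Our contributions are as follows.

- We find a potential that decreases, up to noise, as long as $\eta<1/L$. It needs neither convexity nor an upper bound on $H$. It shows that growing batches force $\limsup\eta\ge1/L$ for every $\gamma$, and we show that this constant is optimal.
- For generic losses in dimension at least four, we show that the gradient does not vanish unless the weights tend to zero. In an explicit example we rule out that collapse with high probability, and obtain an error floor that does not shrink with $\gamma$.
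- We locate the batch size at which the behavior changes. Below it, a small constant learning rate makes the gradient vanish with high probability, despite heterogeneity.
- We give an aggregation rule under which every batch schedule is safe.

The results concern plain local SGD, without momentum or weight decay, in which all trained parameters are scale-invariant. They do not contradict the theorem of [1], whose smoothness assumption excludes these losses.

Section II recalls scale invariance. Section III treats growing batches, and Section IV derives the critical batch size and the repair. Section V works out an example, Section VI discusses earlier work, and Section VII concludes.

## II. Preliminaries of Scale-Invariant Losses

A differentiable function $F$ on $\mathbb R^d\setminus\{0\}$ is *scale-invariant* if $F(rw)=F(w)$ for all $r>0$. Differentiation gives

$$\langle w,\nabla F(w)\rangle=0,\qquad \nabla F(rw)=\nabla F(w)/r. \tag{1}$$

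A step of size $\gamma$ at $w$ therefore changes the direction exactly as a step of size $\gamma/\|w\|^2$ at $w/\|w\|$ does. Moreover,

$$\|w-\gamma\nabla F(w)\|^2=\|w\|^2+\gamma^2\|\nabla F(w)\|^2. \tag{2}$$

These facts are standard [6], [7]. Since rescaling changes the gradient without changing the model, we measure stationarity on the unit sphere $\mathbb S$.

## III. Federated Learning With Growing Batch Sizes

### A. The DBFL Algorithm in Normalized Coordinates

There are $K\ge2$ devices, and $\operatorname{avg}_i$ denotes the mean over them. Device $i$ has loss $f_i(w)=\mathbb E F_i(w;\xi)$, and $f=\operatorname{avg}_i f_i$. In round $\tau$, each device starts from the global model $w_\tau$ and takes $H\ge2$ SGD steps with learning rate $\gamma$. Each step uses $B_\tau$ fresh independent samples. The server averages the resulting models to obtain $w_{\tau+1}$.

The schedule $(B_\tau)$ is deterministic. We allow $B_\tau=\infty$, meaning exact local gradients, to describe a batch that has reached the whole local dataset. A schedule is *growing* if $\sum_\tau1/B_\tau<\infty$. The DBFL schedule $B_\tau=\lfloor\beta^\tau B_0\rfloor$ is growing for every $\beta>1$.

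*Assumption 1 (Scale Invariance):* Every $F_i(\cdot;\xi)$ is continuously differentiable and scale-invariant.

Put $\theta_\tau=w_\tau/\|w_\tau\|$ and $\eta_\tau=\gamma/\|w_\tau\|^2$, with $w_0\ne0$. Within one round we drop $\tau$ and mark the next values by $+$. By (1), the round divided by $\|w_\tau\|$ reads

$$z_{i,0}=\theta,\qquad z_{i,h+1}=z_{i,h}-\eta g_{i,h},\qquad \bar z=\operatorname{avg}_i z_{i,H},$$

$$\theta^+=\bar z/\|\bar z\|,\qquad \eta^+=\eta/\|\bar z\|^2, \tag{3}$$

where $g_{i,h}$ is the minibatch gradient at $z_{i,h}$, for $0\le h<H$. By (2), $\|z_{i,h}\|\ge1$. If $\bar z=0$, the run has failed: we freeze $\theta$ and set $\eta=\infty$ from then on.

Note that $\gamma$ enters (3) only through the initial value $\eta_0$.

*Lemma 1:* Let $G_i=\sum_hg_{i,h}$ and $\bar G=\operatorname{avg}_iG_i$. Then $\|\bar z\|^2=1+\eta^2Q$, where

$$Q=\operatorname{avg}_i\sum_h\|g_{i,h}\|^2-\operatorname{avg}_i\|G_i-\bar G\|^2=\|\bar G\|^2-2\operatorname{avg}_i\sum_{h<l}\langle g_{i,h},g_{i,l}\rangle. \tag{4}$$

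*Proof:* By (2), $\|z_{i,H}\|^2=1+\eta^2\sum_h\|g_{i,h}\|^2$. Also $\|\bar z\|^2=\operatorname{avg}_i\|z_{i,H}\|^2-\operatorname{avg}_i\|z_{i,H}-\bar z\|^2$. This gives the first expression, and expanding $\|G_i\|^2$ gives the second. ■

Thus local work lengthens the weights and aggregation shortens them. With $H=1$ or $K=1$, we would always have $Q\ge0$.

### B. Convergence Analysis for Growing Batch Sizes

*Assumption 2 (Smoothness):* Each $f_i$ is $C^\infty$ away from the origin. On $\{\|w\|\ge1\}$ it agrees with a function whose gradient is $L$-Lipschitz on $\mathbb R^d$.

The second sentence only names the constant $L$, since multiplying $f_i$ by a radial cutoff gives such a function.

*Assumption 3 (Bounded Gradients):* $\|\nabla F_i(\theta;\xi)\|\le\delta$ for all $\theta\in\mathbb S$, $i$ and $\xi$.

*Assumption 4 (Heterogeneity):* There is no $\theta\in\mathbb S$ with $\nabla f_i(\theta)=0$ for all $i$.

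Let $e_{i,h}=g_{i,h}-\nabla f_i(z_{i,h})$, and let $N=\operatorname{avg}_i\sum_h\|e_{i,h}\|^2$ be the noise of a round. Since $\mathbb EN_\tau\le H\delta^2/B_\tau$, every growing schedule satisfies

$$\sum_\tau N_\tau<\infty\quad\text{almost surely.} \tag{5}$$

Our main tool is the potential

$$\Psi=f(\theta)+\frac1{2\eta}=f(w)+\frac{\|w\|^2}{2\gamma}.$$

The loss added by aggregation is offset by the norm that aggregation removes, as the next lemma shows.

*Lemma 2:* Under Assumptions 1–3, in any round with $L\max\{\eta,\eta^+\}\le1-\kappa$, where $\kappa>0$,

$$\Psi^+\le\Psi-\frac{\kappa\eta}4\operatorname{avg}_i\|g_{i,0}\|^2+\frac\eta\kappa N. \tag{6}$$

*Proof:* For device $i$, consider the polygonal path $z_{i,0},\dots,z_{i,H-1},\bar z$, with edges $D_{i,0},\dots,D_{i,H-1}$. Its vertices have norm at least $r=\min\{1,\|\bar z\|\}$. On $\{\|w\|\ge r\}$, the loss $f_i$ agrees with an $L/r^2$-smooth function, and $L/r^2\le(1-\kappa)/\eta$. The change of $f_i$ along one edge is therefore at most

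$$\langle g-e,D\rangle+\frac{1-\kappa}{2\eta}\|D\|^2\le\frac{\|D+\eta g\|^2}{2\eta}-\frac\eta2\|g\|^2-\frac\kappa{4\eta}\|D\|^2+\frac\eta\kappa\|e\|^2,$$

where we dropped the indices and applied Young's inequality to $\langle e,D\rangle$.

The vector $D_{i,h}+\eta g_{i,h}$ is zero for $h<H-1$, and equals $\eta(G_i-\bar G)$ for $h=H-1$. Sum over $h$ and average over $i$. By (4), the first two terms contribute $-\eta Q/2$, which equals $1/(2\eta)-1/(2\eta^+)$ by (3). From the third term we keep only $h=0$, for which $D_{i,0}=-\eta g_{i,0}$ because $H\ge2$. ■

*Theorem 1:* Under Assumptions 1–4, for every growing schedule, every $\gamma>0$ and every $w_0\neq0$,

$$\limsup_{\tau\to\infty}\eta_\tau\ge1/L\quad\text{almost surely.}$$

For each $H\ge2$ and $c>1$, the statement becomes false if $1/L$ is replaced by $c/L$.

*Proof:* See Appendix A. ■

The analysis in [1] requires a learning rate below $1/L$. By Theorem 1, no choice of $\gamma$ or $\beta$ keeps the effective learning rate below that value by a fixed margin.

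To see the effect on the model, let $\mathcal C=\{\theta\in\mathbb S:\nabla f(\theta)=0\}$. Let $R(\theta,\eta)$ be the value of $\bar z$ when all gradients are exact. We call the losses *nondegenerate* if

$$R(\theta,\eta)\notin\mathbb R\theta'\qquad\text{for all }\theta,\theta'\in\mathcal C\text{ and }\eta>0. \tag{7}$$

This excludes exact cancellation of the local drifts. It implies Assumption 4, since $R(\theta,\eta)=\theta$ at a common stationary point.

*Proposition 1:* For $d\ge4$, $K\ge2$ and $H\ge2$, the tuples $(f_1,\dots,f_K)$ satisfying (7) form a dense $G_\delta$ subset of $C^\infty(\mathbb S)^K$.

*Proof:* See Appendix B. ■

We write $A_M=\frac1M\sum_{\tau<M}\|\nabla f(\theta_\tau)\|^2$ for the mean squared gradient over $M$ rounds.

*Theorem 2:* Let Assumptions 1–3 and (7) hold. For every $\bar\eta<\infty$ there is $c>0$, independent of $\gamma$, $w_0$ and the schedule, such that the following holds almost surely for every growing schedule.

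(i) If $\liminf\eta_\tau<\bar\eta$, then $\limsup\|\nabla f(\theta_\tau)\|\ge c$.

(ii) If $\limsup\eta_\tau<\bar\eta$, then $\liminf A_M\ge c$.

In particular, almost surely either $w_\tau\to0$ or $\nabla f(\theta_\tau)\not\to0$.

*Proof:* See Appendix C. ■

## IV. Batch Size Control for Scale-Invariant Losses

### A. The Critical Batch Size

Throughout this section Assumptions 1–4 hold. Define the continuous functions

$$\sigma^2(\theta)=\operatorname{avg}_i\mathbb E\|\nabla F_i(\theta;\xi)-\nabla f_i(\theta)\|^2,\qquad\zeta^2(\theta)=\operatorname{avg}_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2.$$

Assumption 4 gives $\zeta>0$ on $\mathcal C$. Let $B_-$ and $B_+$ be the minimum and maximum over $\mathcal C$ of

$$\frac{\sigma^2(\theta)}{K(H-1)\zeta^2(\theta)}. \tag{8}$$

Below, expectations within a round are conditional on the past. Deterministic constants may depend on the sample losses, $K$ and $H$, but never on $\gamma$ or $w_0$.

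*Lemma 3:* In a round with batch size $B$ and $\eta\le1/(4H\delta)$, we have $\eta^+\le2\eta$, $|Q|\le H^2\delta^2$, and

$$f(\theta^+)-f(\theta)=-\eta H\|\nabla f(\theta)\|^2-\eta m+O(\eta^2), \tag{9}$$

$$\frac1{\eta^+}-\frac1\eta=\eta Q,\qquad\frac1{(\eta^+)^2}-\frac1{\eta^2}=2Q+\eta^2Q^2, \tag{10}$$

$$\mathbb EQ=H\|\nabla f(\theta)\|^2+H\mu_B(\theta)+o(1),\qquad\mu_B=\frac{\sigma^2}{KB}-(H-1)\zeta^2. \tag{11}$$

Here $\mathbb Em=0$ and $|m|\le2H\delta\|\nabla f(\theta)\|$. The error terms are uniform in $\theta$ and $B$ as $\eta\to0$.

*Proof:* All $z_{i,h}$ and $\bar z$ lie within $\eta H\delta\le1/4$ of $\theta$. The two bounds and (10) follow from (3) and Lemma 1.

Put $\bar e=\operatorname{avg}_i\sum_he_{i,h}$, so that $\bar G=H\nabla f(\theta)+\bar e+O(\eta)$. Expanding $f(\theta^+)=f(\theta-\eta\bar G)$ gives (9) with $m=\langle\nabla f(\theta),\bar e\rangle$.

The errors $e_{i,h}$ are centered and mutually uncorrelated, and the sample variances are uniformly continuous near $\mathbb S$. Hence

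$$\mathbb E\|\bar G\|^2=H^2\|\nabla f(\theta)\|^2+\frac{H\sigma^2(\theta)}{KB}+o(1).$$

For $h<l$ we have $\mathbb E\langle g_{i,h},g_{i,l}\rangle=\mathbb E\langle g_{i,h},\nabla f_i(z_{i,l})\rangle=\|\nabla f_i(\theta)\|^2+O(\eta)$. Substitute these into (4), and use $\operatorname{avg}_i\|\nabla f_i\|^2=\|\nabla f\|^2+\zeta^2$, to obtain (11). ■

The next lemma shows that only the sign of $\mu_B$ on $\mathcal C$ matters.

*Lemma 4:* Fix a batch size $B<B_-$. There are $\lambda\in\mathbb R$, $c,C>0$ and $0<\eta_*\le1/(4H\delta)$ such that

$$V=\eta^{-2}+\lambda f(\theta)/\eta$$

has the following properties.

- If $\eta\le2\eta_*$, then $\eta^{-2}/2\le V\le2\eta^{-2}$.
- In a round with $\eta\le\eta_*$ and batch size at most $B$, we have $|V^+-V|\le C$ and $\mathbb E[V^+-V]\ge c$.

If instead $B>B_+$, the same holds for batch sizes at least $B$, with $\mathbb E[V^+-V]\le-c$.

*Proof:* By (9) and (10),

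$$V^+-V=2Q-\lambda H\|\nabla f\|^2-\lambda m+O(\eta),$$

which is bounded. By (11), its mean at batch size $B'$ is

$$H\left[(2-\lambda)\|\nabla f\|^2+2\mu_{B'}\right]+o(1).$$

If $B<B_-$, then $\mu_B>0$ on a neighborhood of $\mathcal C$, and $\|\nabla f\|$ is bounded below outside it. For $2-\lambda$ large, the bracket thus has a positive lower bound on $\mathbb S$ for all $B'\le B$. If $B>B_+$, taking $\lambda$ large gives a negative upper bound for all $B'\ge B$. Finally choose $\eta_*$ small. ■

*Theorem 3:* Let Assumptions 1–4 hold. The constants $\eta_*,c,C>0$ below may depend on $B$.

(a) Suppose $B_\tau\le B<B_-$ for all $\tau$, and $\eta_0\le\eta_*/3$. With probability at least $1-Ce^{-c/\eta_0^2}$,

$$c(\eta_0^{-2}+\tau)\le\eta_\tau^{-2}\le C(\eta_0^{-2}+\tau)\ \text{ for all }\tau,\qquad\nabla f(\theta_\tau)\to0,\qquad A_M=O(M^{-1/2}).$$

(b) Suppose $B_\tau\ge B>B_+$ for all $\tau$. For every $\gamma$, almost surely $\eta_\tau>\eta_*$ infinitely often. If $\eta_0\le\eta_*/3$, the first such round has expectation between $c\eta_0^{-2}$ and $C\eta_0^{-2}$.

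(c) Suppose $B_\tau\equiv B$ is finite with $B>B_+$, and the covariance of $\nabla F_1(\theta;\xi)$ has rank at least two for all $\theta$. Then almost surely either $w_\tau\to0$ or $\theta_\tau$ does not converge.

*Proof:* See Appendix D. ■

Here and below, the constant in $A_M=O(M^{-1/2})$ depends on the sample path. The theorem gives a single threshold when (8) is constant on $\mathcal C$, as in Section V. It makes no claim for $B\in[B_-,B_+]$. Part (b) shows that a smaller learning rate only postpones the rise of $\eta$.

### B. Aggregation With Norm Restoration

The server can undo the shortening without extra communication. Given local models $w_i$ with mean $\bar w$, it sets

$$w_{\tau+1}=\left(\operatorname{avg}_i\|w_i\|^2\right)^{1/2}\frac{\bar w}{\|\bar w\|}, \tag{12}$$

keeping the old direction if $\bar w=0$. This restores the mechanism of [6].

*Theorem 4:* Under Assumptions 1–4 and rule (12), for every $\gamma>0$, $w_0\ne0$ and batch schedule, almost surely $\nabla f(\theta_\tau)\to0$ and $A_M=O(M^{-1/2})$.

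*Proof:* See Appendix D. ■

## V. Performance Evaluation

The evaluation in this section is analytical.

### A. A Normalized Linear Model

Take $K=H=2$ and $F_i(w;x)=-\langle x,w\rangle/\|w\|$, where $x$ is a feature vector multiplied by its label. Suppose that:

- all samples lie within distance $1/20$ of a unit vector $v$;
- the device means $a_1,a_2$ are linearly independent and have different norms;
- $w_0$ is fixed and makes an angle at most $3\varepsilon$ with $v$, where $\varepsilon=\arcsin(1/20)$.

Then $\mathcal C=\{\pm\theta^*\}$, where $\theta^*=(a_1+a_2)/\|a_1+a_2\|$ is the global minimizer. The sample gradients at $\theta$ and $-\theta$ coincide, so $B_-=B_+=:B_c$. This value can be made arbitrarily large by bringing $a_1$ and $a_2$ together while keeping the spread of the samples.

*Corollary 1:* There is $c>0$, depending only on the data, such that each of the following holds with probability tending to one as $\gamma\to0$.

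(a) For any fixed batch size $B<B_c$, we have $\theta_\tau\to\theta^*$ and $A_M=O(M^{-1/2})$.

(b) For any fixed growing schedule, including DBFL with any $\beta>1$, we have $\liminf A_M\ge c$.

*Proof:* See Appendix E. ■

### B. Size of the Threshold

Finite datasets are heterogeneous even after a uniformly random split. Divide $Kn$ samples equally, and fix a stationary point of the pooled loss, with pooled gradient variance $s^2>0$. The variance formula for sampling without replacement gives

$$\mathbb E\zeta^2=s^2\frac{K-1}{Kn-1},\qquad\mathbb E\sigma^2=s^2-\mathbb E\zeta^2,\qquad\frac{\mathbb E\sigma^2}{K(H-1)\,\mathbb E\zeta^2}=\frac{n-1}{(K-1)(H-1)}.$$

For $n=5000$ and $K=H=10$, which are values used in [1], this ratio is about $62$. It only indicates the scale of (8). The networks in [1] also have parameters that are not scale-invariant, and they are trained for a finite time.

## VI. Related Works

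Smith *et al.* [3] proposed batch growth as a substitute for learning rate decay, and Yu and Jin [4] analyzed it for parallel SGD without local steps. With local steps and heterogeneous data, the fixed points of FedAvg are known to be biased [8]. Mangold *et al.* [9] expand this bias for strongly convex losses. That bias, like the floor in [1], vanishes with $\gamma$, whereas the floor in Corollary 1 does not. Charles and Rush [10] show that FedAvg can be non-conservative, and exhibit periodic behavior in a two-client example. Theorem 2 concerns a different mechanism, which acts on generic scale-invariant losses at every learning rate.

The closest work is that of Arora, Li and Lyu [6], from which we take identity (2) and the idea that norm growth acts as learning rate decay. Theorems 1–3 show that this property can fail with two devices and two local steps, and identify batch sizes for which it survives. With explicit weight decay, it is known that the effective learning rate can rise until training becomes unstable [11], [12]. Here aggregation alone causes the rise.

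Normalization in FL has been studied through the mismatch of activation statistics across devices [13], [14]. That effect is absent from our model. Jordan *et al.* [15] observe that averaging trained networks shrinks their activations, and correct it by rescaling, which is similar in spirit to (12). To our knowledge, the potential inequality (6), Theorems 1 and 2, and the threshold (8) are new. The drift, transversality and stochastic approximation techniques in the proofs are classical [16], [17].

## VII. Conclusion

For scale-invariant losses, sampling noise lengthens the weights and heterogeneity shortens them. The batch size decides which effect prevails. Under our assumptions, small batches supply a learning rate decay of order $\tau^{-1/2}$, while growing batches push the effective learning rate up to at least $1/L$ in the limit superior. Restoring the norm at the server removes this obstacle to batch growth. Models that also train parameters without scale invariance remain open.

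## Appendix

We use Azuma's inequality and three further standard facts.

- **Martingale law** [18]. A martingale with bounded increments converges almost surely where its predictable variation is finite. Elsewhere it is of smaller order than that variation.
- **Conditional Borel–Cantelli** [18]. Adapted events occur infinitely often almost surely where the sum of their conditional probabilities diverges.
- **Robbins–Siegmund** [19]. If $Y_\tau,b_\tau\ge0$ are adapted and $\mathbb E[Y_{\tau+1}\mid\mathcal F_\tau]\le Y_\tau+b_\tau$, then $Y_\tau$ converges almost surely on $\{\sum b_\tau<\infty\}$.

### A. Proof of Theorem 1

Consider a path satisfying (5) on which $\limsup\eta_\tau<1/L$. For some $\kappa>0$, inequality (6) holds in all late rounds, and $\sum\eta_\tau N_\tau<\infty$. Since $\Psi\ge\min f$, summing (6) shows that $\Psi_\tau$ is bounded and

$$\sum_\tau\eta_\tau\operatorname{avg}_i\|g_{i,0}\|^2<\infty.$$

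Boundedness of $\Psi_\tau$ keeps $\eta_\tau$ away from zero, so $g_{i,0}\to0$ for every $i$. Since $N_\tau\to0$, also $\nabla f_i(\theta_\tau)\to0$ for every $i$. Any limit point of $\theta_\tau$ then contradicts Assumption 4.

For optimality, take $d=K=2$, no noise, and polar coordinates $(r,\varphi)$. For a large integer $n$, let

$$f_1=-n^{-2}\cos(n\varphi-1/n),\qquad f_2=-n^{-2}\cos(n\varphi+1/n).$$

These have no common stationary point. Multiply them by a cutoff that rises from $0$ to $1$ on $1-n^{-1/2}\le r\le1$, with first two derivatives $O(n^{1/2})$ and $O(n)$. In the polar frame, the angular entry of the Hessian is at most $1+O(n^{-1/2})$ in absolute value, and the other entries are $O(n^{-1/2})$. So we may take $L=1+O(n^{-1/2})$.

Start at $\varphi=0$ with $\eta_0=n\tan(n^{-2})/\sin(1/n)$. The first local steps are opposite vectors, and they land exactly on the local minimizers $\varphi=\pm n^{-2}$. All later local gradients vanish, so $\bar z=\theta$ and $\eta_\tau\equiv\eta_0$. Finally, $\eta_0L\to1$ as $n\to\infty$. ■

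### B. Proof of Proposition 1

By compactness, the tuples that violate (7) for some $\eta\in[1/n,n]$ form a closed set. The nondegenerate tuples therefore form a $G_\delta$, and it remains to prove density.

First add a small common function to all $f_i$ so that $f$ is Morse on $\mathbb S$. Then $\mathcal C$ is finite. Next add $\langle a,\theta\rangle$ to $f_1$ and subtract it from $f_2$, choosing a small $a$ such that

$$\nabla f_1(\theta)\notin\operatorname{span}(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\mathcal C. \tag{13}$$

This excludes only finitely many proper affine subspaces of values of $a$.

Let $\mathcal P$ be the space of polynomials on $\mathbb S$ of degree at most $2(|\mathcal C|+H)+1$ whose gradients vanish on $\mathcal C$. Their tangential gradients at any $H$ distinct points outside $\mathcal C$ can be prescribed independently. To see this, use the functions $\langle b,x-p\rangle\prod_q\|x-q\|^2$, where $p$ is one of the points and $q$ runs over the others and over $\mathcal C$.

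Replace $f_1$ by $f_1+u$ with $u\in\mathcal P$. For small $u$ the critical set remains $\mathcal C$, because $f$ is Morse. Fix $\theta,\theta'\in\mathcal C$, and let $p_h(u,\eta)$ be the direction of the noiseless iterate $z_{1,h}$ started at $\theta$. By (13), $p_1\notin\mathcal C$.

Suppose $R(\theta,\eta)\in\mathbb R\theta'$. Then there is $l\in\{2,\dots,H\}$ such that $p_1,\dots,p_{l-1}$ are distinct and outside $\mathcal C$, and one of the following holds:

1. $l<H$ and $p_l\in\mathcal C\cup\{p_1,\dots,p_{l-1}\}$;
2. $l=H$ and the projection of $R(\theta,\eta)$ onto $\theta'^\perp$ vanishes.

Vary $u$ by functions whose gradients vanish at $p_1,\dots,p_{l-2}$. This leaves $z_{1,0},\dots,z_{1,l-1}$ and the other devices unchanged, while $z_{1,l}$ moves affinely over the whole hyperplane $z_{1,l-1}+z_{1,l-1}^\perp$. Each of the finitely many equations in case 1 thus has rank at least $d-1$. The equation in case 2 has rank at least $d-2\ge2$.

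The bad pairs $(u,\eta)$ therefore lie in countably many submanifolds of codimension two in $\mathcal P\times(0,\infty)$. Their projection to $\mathcal P$ has measure zero. Hence almost every small $u$ satisfies (7). ■

### C. Proof of Theorem 2

We first record a consequence of the bound $\eta^+\le2\eta$ in Lemma 3.

**Crossing property.** Let $a\le1/(4H\delta)$ and $b\ge2a$. If $\eta_\tau>a$ infinitely often and $\eta_\tau<b$ infinitely often, then $\eta_\tau\in[a,b]$ infinitely often. Indeed, the sequence cannot jump from below $a$ to above $b$.

Apply Lemma 4 with $B=\lfloor B_+\rfloor+1$. A growing schedule satisfies $B_\tau\ge B$ in all late rounds. Put $a=\min\{\eta_*,1/(2L)\}$, $b=\max\{\bar\eta,2\eta_*\}$ and $I=[a,b]$.

We claim that there is $c_1>0$ such that every round with $\eta\in I$, $N\le c_1$ and $\bar z\ne0$ satisfies

$$\max\{\|\nabla f(\theta)\|,\|\nabla f(\theta^+)\|\}\ge c_1. \tag{14}$$

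Induction on $h$ gives $\|\bar z-R(\theta,\eta)\|=O(\sqrt N)$, uniformly for $\eta\in I$. If the claim failed, compactness would give rounds with $N\to0$, $\eta\to\eta'\in I$, $\theta\to\theta'\in\mathcal C$ and $\theta^+\to\theta''\in\mathcal C$. Since $\bar z$ is a multiple of $\theta^+$, this would imply $R(\theta',\eta')\in\mathbb R\theta''$, contradicting (7).

*(i)* By Theorem 1 and the crossing property, $\eta_\tau\in I$ infinitely often. Since $N_\tau\to0$, (14) holds infinitely often.

*(ii)* Let $D_\tau=(V_{\tau+1}-V_\tau)\mathbf 1\{\eta_\tau\le b\}$, with $V=0$ when $\eta=\infty$. These variables are bounded by a constant $C_1$. For $\eta_\tau\le\eta_*$ this is Lemma 4. For $\eta_*<\eta_\tau\le b$, both $1/\eta_\tau$ and $1/\eta_{\tau+1}$ are bounded, because $\|\bar z\|\le1+bH\delta$.

On the event in (ii), the sum $\sum_{\tau<M}D_\tau$ eventually telescopes. It is bounded below, because $V$ is. In late rounds the conditional mean of $D_\tau$ is at most $-c$ if $\eta_\tau\le\eta_*$, and at most $C_1$ otherwise. By the martingale law, the rounds with $\eta_\tau\in(\eta_*,b]$ have lower density at least $c/(c+C_1)$. Then (14) gives

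$$\liminf A_M\ge\frac{c\,c_1^2}{2(c+C_1)}.$$

The last assertion follows by applying (i) to every integer $\bar\eta$. ■

### D. Proofs of Theorems 3 and 4

Rule (12) gives the same $\theta^+$ as plain averaging, so (9) remains valid. Identity (10) holds for all $\eta$, with $Q$ replaced by $P=\operatorname{avg}_i\sum_h\|g_{i,h}\|^2\le H\delta^2$.

*Lemma 5:* For either aggregation rule, almost surely on the event $\eta_\tau=\Theta(\tau^{-1/2})$, we have $A_M=O(M^{-1/2})$ and $\nabla f(\theta_\tau)\to0$.

*Proof:* Write $f_\tau=f(\theta_\tau)$.

*Mean squared gradient.* Divide (9) by $\eta_\tau$ and sum:

$$HMA_M=\sum_{\tau<M}\frac{f_\tau-f_{\tau+1}}{\eta_\tau}-\sum_{\tau<M}m_\tau+O(\sqrt M).$$

By summation by parts and (10), the first sum is $O(\sqrt M)$. The second is a martingale with predictable variation $O(MA_M)$, so it is $o(MA_M)+O(1)$. Hence $MA_M=O(\sqrt M)$.

*Convergence of the loss.* Let $[a,b]$ be a rational interval containing no critical value of $f$. Take a smooth nondecreasing $\phi$ that equals $0$ below $a$ and $1$ above $b$. Where $\phi'(f)>0$, the gradient of $f$ is bounded away from zero. Also $|\phi''|\le C\sqrt{\phi'}$, since $\phi'$ is nonnegative with bounded second derivative.

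For small $\eta_\tau$, Taylor's formula and (9) give

$$\mathbb E\phi(f_{\tau+1})-\phi(f_\tau)\le-c\eta_\tau\phi'(f_\tau)+C\eta_\tau^2\sqrt{\phi'(f_\tau)}+C\eta_\tau^3\le C'\eta_\tau^3.$$

As $\phi$ is bounded, the bound $C'\min\{1,\eta_\tau^3\}$ holds in all rounds after enlarging $C'$. On our event $\sum\eta_\tau^3<\infty$, so $\phi(f_\tau)$ converges by Robbins–Siegmund.

By Sard's theorem, the critical values form a compact null set. If $\liminf f_\tau<\limsup f_\tau$, one of these countably many intervals would lie strictly between the two, a contradiction. So $f_\tau$ converges.

*Convergence of the gradient.* For each integer $J$, apply Azuma's inequality to the differences $\eta_tm_t\mathbf 1\{\eta_t\le J/\sqrt t\}$. A sum of at most $\sqrt\tau$ consecutive terms starting at $t=\tau$ exceeds $x$ in absolute value with probability at most $2\exp(-cx^2\sqrt\tau/J^2)$. A union bound and Borel–Cantelli give, on our event,

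$$\max_{n\le\sqrt\tau}\Big|\sum_{t=\tau}^{\tau+n-1}\eta_tm_t\Big|\to0. \tag{15}$$

Suppose $\|\nabla f(\theta_\tau)\|\ge2x>0$ infinitely often. Each round moves $\theta$ by $O(\tau^{-1/2})$. So for a small $\kappa>0$, the gradient norm stays above $x$ during the next $\lfloor\kappa\sqrt\tau\rfloor$ rounds. By (9) and (15), the loss falls by a fixed positive amount over each such late window. This contradicts the convergence of $f_\tau$. ■

*Proof of Theorem 3:* Take $V$ and its constants from Lemma 4. Let $T$ be the first round with $\eta_T>\eta_*$. If $\eta_0\le\eta_*$, then $\eta_\tau\le2\eta_*$ for all $\tau\le T$, so $V_\tau$ is comparable to $\eta_\tau^{-2}$ up to and including time $T$.

*(a)* The martingale part of $V_{\tau\wedge T}$ has increments bounded by $2C$. By Azuma's inequality, it ever falls below $-(V_0+c\tau)/2$ with probability at most

$$\sum_{\tau\ge1}\exp\left(-\frac{(V_0+c\tau)^2}{32C^2\tau}\right)\le C'e^{-c'V_0}.$$

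Outside this event, $(V_0+c\tau)/2\le V_\tau\le V_0+C\tau$ for $\tau\le T$. Thus $\eta_\tau^{-2}\ge\eta_0^{-2}/8$, so $\eta_\tau<3\eta_0\le\eta_*$ and $T=\infty$. The bounds on $\eta_\tau$ follow, and Lemma 5 gives the rest.

*(b)* When $\eta_0\le\eta_*$, the process $V_{\tau\wedge T}+c(\tau\wedge T)$ is a nonnegative supermartingale. Hence $\mathbb ET\le V_0/c\le2/(c\eta_0^2)$. Restarting this argument at each round shows that $\eta_\tau>\eta_*$ infinitely often. Before $T$, the increments of $\eta^{-2}$ are bounded by (10). So $T\ge c'(\eta_0^{-2}-\eta_*^{-2})$, which gives the lower bound.

*(c)* Condition on all batches except the last one of device 1. Then $\bar z$ is a constant minus $(\eta/K)g_{1,H-1}$, whose covariance has rank at least two. Therefore $\mathbb E\operatorname{dist}(\bar z,\mathbb R\theta)>0$.

This expectation is continuous in $(\theta,\eta)$, and $\bar z$ is bounded when $\eta$ is. So, uniformly on $\mathbb S\times[\eta_*,b]$, the direction moves by at least a fixed angle with at least a fixed probability. If $\eta_\tau\not\to\infty$, part (b) and the crossing property give infinitely many visits to $[\eta_*,b]$ for some integer $b$. Conditional Borel–Cantelli shows that $\theta_\tau$ does not converge. ■

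*Proof of Theorem 4:* Under (12), $\eta_\tau$ is nonincreasing, and the increments $2P+\eta^2P^2$ of $\eta^{-2}$ are bounded. By Assumption 4,

$$\mathbb EP\ge\min_{\theta\in\mathbb S}\operatorname{avg}_i\|\nabla f_i(\theta)\|^2>0.$$

The martingale law gives $\eta_\tau^{-2}=\Theta(\tau)$ almost surely, and Lemma 5 applies. ■

### E. Proof of Corollary 1

*Nondegeneracy.* For $\theta\in\mathbb S$, write $a_i=\alpha_i\theta+b_i$ with $b_i\perp\theta$, and put $n_i^2=1+\eta^2\|b_i\|^2$. The first exact step gives $z_{i,1}=\theta+\eta b_i$. Computing the second gives

$$R(\theta,\eta)=\theta+\eta\operatorname{avg}_i\left[b_i+\frac{(1-\eta\alpha_i)(b_i-\eta\|b_i\|^2\theta)}{n_i^3}\right]. \tag{16}$$

At $\theta=\pm\theta^*$ we have $b_2=-b_1\ne0$. The component of $R$ orthogonal to $\theta$ is then $\eta^2(\alpha_2-\alpha_1)b_1/(2n_1^3)$. It is nonzero, because

$$\alpha_2-\alpha_1=\pm\frac{\|a_2\|^2-\|a_1\|^2}{\|a_1+a_2\|}.$$

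Thus (7) holds.

*An invariant cone.* Let $\mathcal K$ be the convex cone of vectors within angle $3\varepsilon$ of $v$. Every minibatch mean $\hat a$ has norm in $[0.95,1.05]$ and lies within angle $\varepsilon$ of $v$.

Suppose $\eta\le1.4$, and let a local iterate in $\mathcal K$ make the angle $\varphi\le4\varepsilon$ with $\hat a$. The step turns it toward $\hat a$ by at most $\arctan(1.47\sin\varphi)\le1.5\varphi$. If it does not pass $\hat a$, it stays in $\mathcal K$ by convexity. If it does, it ends within angle $2\varepsilon$ of $\hat a$, hence again in $\mathcal K$. The average also lies in $\mathcal K$ and is nonzero.

*Part (a).* On the event of Theorem 3(a), for small $\gamma$ all $\eta_\tau$ are below $1.4$. The iterates stay in $\mathcal K$, where $\theta^*$ is the only stationary direction. Hence $\theta_\tau\to\theta^*$.

*Part (b).* We show that $\eta_\tau\le1.4$ for all $\tau$, with probability tending to one. Let $\theta\in\mathcal K$, and consider two cases.

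If $\eta\le1.2$, all local gradients have norm at most $1.05\sin4\varepsilon\le0.21$. By (1),

$$\langle\theta,\bar z\rangle=1-\eta^2\operatorname{avg}_i\langle g_{i,0},g_{i,1}\rangle\ge0.93,$$

so $\eta^+\le1.2/0.93^2<1.4$.

If $1.2\le\eta\le1.4$, then $\alpha_i\ge0.95\cos4\varepsilon\ge0.93$, so $\eta\alpha_i>1.1$. By (16) and Assumption 4, $\langle\theta,R(\theta,\eta)\rangle\ge1+c_2$ for a constant $c_2>0$. There is therefore $c_3>0$ such that $N\le c_3$ implies $\eta^+\le\eta$.

By (10), the second case cannot occur before a deterministic time $T_0$ of order $\eta_0^{-2}$. By Markov's inequality,

$$\Pr\left(N_\tau>c_3\text{ for some }\tau\ge T_0\right)\le\frac{H\delta^2}{c_3}\sum_{\tau\ge T_0}\frac1{B_\tau},$$

which tends to zero as $\gamma\to0$. Outside this event, induction gives $\theta_\tau\in\mathcal K$ and $\eta_\tau\le1.4$ for all $\tau$. Theorem 2(ii) with $\bar\eta=2$ completes the proof. ■
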